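# Short Convergence Proofs for Ternary Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Ternary momentum (Bar et al., 2026) optimizes integer parameters with an optimizer state in $\{-1,0,1\}^d$. It has two convergence guarantees, one for separable convex objectives on a bounded domain and one for smooth non-convex objectives on the integer lattice. We give simpler, self-contained proofs of both. The convex guarantee follows by reading the trajectory backward: an inaccurate last iterate would have come from outside the domain. The non-convex guarantee follows by subtracting two instances of the smoothness assumption and summing. A variant of this calculation covers arbitrary learning-rate schedules. The proofs use the original assumptions, need no auxiliary lemmas, and give stronger bounds in all three cases.

## 1 Introduction

Momentum is usually stored as a floating-point average of past gradients, which is expensive when each parameter occupies only a few bits. Bar et al. (2026) avoid this cost by replacing averaging with random overwriting. Each momentum coordinate keeps its value with probability $\beta$ and otherwise takes the sign of the current partial derivative.

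The difficulty in analyzing this method is that the stored signs may be out of date. In the convex setting, the original analysis bounds the time needed to reach the minimizers and then controls later excursions. In the non-convex setting, it proves a lemma on the change of the gradient in one step, derives a recursion for the correlation between gradient and momentum, and unrolls that recursion.

In this work, we show that these steps can be avoided. Our contributions are the following.

**A Backward Argument for Convex Objectives.** One implication, applied repeatedly from the last iterate, replaces both the hitting-time and the excursion arguments. The resulting failure probability does not grow with the number of iterations.

**A Two-Inequality Proof for Non-Convex Objectives.** We expand the loss at two consecutive extrapolated points around the same iterate. The old momentum cancels in expectation, and what remains telescopes. Gradients at different points are never compared.

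**Arbitrary Learning Rates.** Expanding around a single iterate also proves the extension to general schedules, with the factor $1+5\beta$ reduced to $1+\beta$.

## 2 Related Work

**Ternary and Sign-Based Optimization.** The algorithm and the theorems we reprove are due to Bar et al. (2026), whose proofs are the only earlier ones we know of. Our numbering and comparisons refer to the revised submission version of their paper. We keep two of their observations: long windows are likely to contain a momentum refresh, and the mean momentum update is the heavy-ball update. The smoothness assumption, and the use of the $\ell_1$-norm to measure stationarity, follow the analysis of SignSGD by Bernstein et al. (2018).

**Auxiliary Sequences for Momentum.** The extrapolated sequence we use is a standard tool for the heavy-ball method of Polyak (1964). It appears in Ghadimi et al. (2015) for convex problems, in Yang et al. (2016) and Liu et al. (2020) for stochastic non-convex problems, and in Nikdan et al. (2026) for quantized training. The usual non-convex argument expands the loss around the extrapolated point and then bounds the difference between the gradients there and at the true iterate (see Lemmas 2 and 3 of Yang et al., 2016). Our simplification comes from expanding around the true iterate instead.

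**Varying Learning Rates.** Our weights for general schedules satisfy the recursion that Defazio (2020, Theorem 1) uses to relate momentum to primal averaging. Replacing a gradient–momentum inner product by a difference of loss values is familiar from convex heavy-ball analyses (e.g., Yang et al., 2016, Lemma 1). We borrow these ideas, but no result from the works above is assumed in our proofs.

## 3 Background and Problem Setup

**Ternary Momentum.** Let $\mathcal L:\mathbb R^d\to\mathbb R$ be differentiable. Algorithm 1 is the method of Bar et al. (2026) with the deterministic sign oracle assumed in their theorems. Signs and clamping act element-wise, and $\operatorname{sign}(0)=0$.

> **Algorithm 1** (Bar et al., 2026)
>
> **Input:** bounds $r_{\min}<r_{\max}$ (integers, or $\mp\infty$), an integer vector $\theta_0\in[r_{\min},r_{\max}]^d$, $\beta\in(0,1)$, and $\eta_1,\dots,\eta_T\in(0,1]$.
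>
> Set $m_0=0$. For $t=1,\dots,T$:
>
> 1. Let $g_t=\nabla\mathcal L(\theta_{t-1})$.
> 2. Draw $e_t^{(m)},e_t^{(\theta)}\in\{0,1\}^d$ with $\mathrm{Bernoulli}(\beta)$ and $\mathrm{Bernoulli}(\eta_t)$ entries, respectively, independent of one another and of the past.
> 3. Set $m_t=e_t^{(m)}\odot m_{t-1}+(1-e_t^{(m)})\odot\operatorname{sign}(g_t)$.
> 4. Set $\theta_t=\operatorname{clamp}_{[r_{\min},r_{\max}]}\{\theta_{t-1}-e_t^{(\theta)}\odot m_t\}$.

We say that coordinate $i$ is *refreshed* at step $t$ if $e^{(m)}_{t,i}=0$. A run has finitely many possible outcomes, so all expectations below are finite.

**Mean Update.** Given the first $t-1$ steps, $m_t-\beta m_{t-1}$ has mean $(1-\beta)\operatorname{sign}(g_t)$. Those steps determine $g_t$, so

$$\mathbb E\big[g_t\cdot(m_t-\beta m_{t-1})\big]=(1-\beta)\,\mathbb E\|g_t\|_1. \tag{1}$$

## 4 Theoretical Analysis

All results use the same regularity condition as the original analysis.

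**Definition 1** (Element-wise smoothness). *Let $\boldsymbol L=(L_1,\dots,L_d)$ have non-negative entries. A differentiable function $\mathcal L$ is element-wise $\boldsymbol L$-smooth if*

$$\big|\mathcal L(x+v)-\mathcal L(x)-\nabla\mathcal L(x)\cdot v\big|\le\frac12\sum_{i=1}^dL_iv_i^2\qquad\text{for all }x,v\in\mathbb R^d. \tag{2}$$

### 4.1 Separable, Convex and Smooth Objectives

**Theorem 1.** *Let $\mathcal L(\theta)=\sum_{i=1}^d\mathcal L_i(\theta_i)$ be convex and element-wise $\boldsymbol L$-smooth. Run Algorithm 1 with finite bounds and $\eta_t\equiv1$, and put $R=r_{\max}-r_{\min}$. For all integers $k\ge1$ and $T\ge R+k-1$, with probability at least $1-dR\beta^k$,*

$$\mathcal L(\theta_T)-\min_{\theta\in[r_{\min},r_{\max}]^d}\mathcal L(\theta)\le\frac12\|\boldsymbol L\|_1k^2.$$

Theorem 1 of Bar et al. (2026) asserts this bound with probability at least $1-\delta$, for $\delta\in(0,1)$, $k=\lceil\log(dT/\delta)/\log(1/\beta)\rceil$ and $T\ge R+k$. It follows from ours because then $dR\beta^k\le\delta R/T\le\delta$. Our statement also allows $T$ to be replaced by $R$ inside the logarithm, and $R=2$ for ternary parameters.

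The proof, in Appendix A.1, rests on one observation. If a coordinate ends too far to the right, then the derivatives it recently saw were all positive, so it arrived from one unit further right. The same reasoning applies to that earlier position, and $R$ repetitions lead out of the domain.

The argument bounds the loss directly, without first bounding the distance to the minimizers. It therefore needs no extra case for a minimizer on the boundary, where the derivative may be non-zero and a distance bound alone would not give a quadratic loss bound.

### 4.2 Non-Convex Smooth Objectives

**Theorem 2.** *Let $\mathcal L$ be element-wise $\boldsymbol L$-smooth with $\mathcal L\ge\mathcal L^\star$ on $\mathbb R^d$. Run Algorithm 1 with $r_{\min}=-\infty$, $r_{\max}=\infty$ and $\eta_t\equiv1$. Then*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla\mathcal L(\theta_{t-1})\|_1\le\frac{\mathcal L(\theta_0)-\mathcal L^\star}{T}+\frac{(1+\beta^2)\|\boldsymbol L\|_1}{2(1-\beta)^2}.$$

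Under the same assumptions, Theorem 2 of Bar et al. (2026) has the right-hand side

$$\frac{\mathcal L(\theta_0)-\mathcal L^\star}{(1-\beta)T}+\frac{(1+5\beta)\|\boldsymbol L\|_1}{2(1-\beta)^2},$$

so our bound implies theirs term by term. The proof, in Appendix A.2, applies (2) twice and (1) once. Appendix A.3 proves the version for arbitrary learning rates, which is their Theorem 3.

## 5 Conclusion, Future Work and Limitations

The guarantees for ternary momentum follow from a backward induction in the convex setting and from a telescoping sum in the non-convex setting. Both arguments also sharpen the known bounds.

Our results share the restrictions of the original theorems. Gradient signs are exact, the convex objective is separable, and the non-convex iterates are not clamped. We do not claim that the dependence on $\beta$ is optimal. Since the non-convex proofs use the momentum rule only through (1), $m_0=0$ and $\|m_t\|_\infty\le1$, they may be a useful starting point for noisy sign oracles.

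## A Proofs of Section 4

### A.1 Proof of Theorem 1

**Step (i): recent refreshes.** A given coordinate goes unrefreshed for $k$ given steps with probability $\beta^k$. By a union bound, with probability at least $1-dR\beta^k$, every coordinate is refreshed in each of the $R$ windows $\{t-k+1,\dots,t\}$ with $T-R<t\le T$. These windows lie in $\{1,\dots,T\}$ because $T\ge R+k-1$.

Assume this event, fix $i$, and write $f=\mathcal L_i$ and $x_t=\theta_{t,i}$. The momentum holds the sign from its last refresh, and each step has length at most one. Hence, for $T-R<t\le T$,

$$m_{t,i}=\operatorname{sign}f'(y)\quad\text{for some }y\text{ with }|y-x_t|\le k. \tag{3}$$

**Step (ii): walking backward.** Suppose that $f(x_T)-\min_{[r_{\min},r_{\max}]}f>\frac12L_ik^2$. Then $f'$ has no zero within distance $k$ of $x_T$, since such a zero $z$ would minimize $f$ on $\mathbb R$, while (2) would give $f(x_T)-f(z)\le\frac12L_ik^2$. As $f$ is convex and differentiable, $f'$ is continuous and non-decreasing. After reflecting the coordinate if necessary, we therefore have

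$$f'>0\quad\text{on }[x_T-k,\infty).$$

In particular $x_T>r_{\min}$, since otherwise $x_T$ would minimize $f$ on $[r_{\min},r_{\max}]$.

If $T-R<t\le T$ and $x_t\ge x_T$, then (3) gives $m_{t,i}=1$. Step $t$ was not clamped, because $x_t>r_{\min}$, so $x_{t-1}=x_t+1$. Applying this for $t=T,T-1,\dots,T-R+1$ yields

$$x_{T-R}=x_T+R>r_{\max},$$

a contradiction. Thus coordinate $i$ has suboptimality at most $\frac12L_ik^2$, and summing over $i$ proves the theorem. $\square$

### A.2 Proof of Theorem 2

Let $z_t=\theta_t-\frac{\beta}{1-\beta}m_t$. Since $\theta_t=\theta_{t-1}-m_t$,

$$z_{t-1}=\theta_{t-1}-\frac{\beta m_{t-1}}{1-\beta},\qquad z_t=\theta_{t-1}-\frac{m_t}{1-\beta}.$$

Expand the loss at both points around $\theta_{t-1}$. The momentum entries lie in $\{-1,0,1\}$, so (2) gives

$$\begin{aligned}
\mathcal L(z_{t-1})&\ge\mathcal L(\theta_{t-1})-\frac{\beta\,g_t\cdot m_{t-1}}{1-\beta}-\frac{\beta^2\|\boldsymbol L\|_1}{2(1-\beta)^2},\\
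\mathcal L(z_t)&\le\mathcal L(\theta_{t-1})-\frac{g_t\cdot m_t}{1-\beta}+\frac{\|\boldsymbol L\|_1}{2(1-\beta)^2}.
\end{aligned}$$

Subtracting, taking expectations and using (1),

$$\mathbb E\big[\mathcal L(z_{t-1})-\mathcal L(z_t)\big]\ge\mathbb E\|g_t\|_1-\frac{(1+\beta^2)\|\boldsymbol L\|_1}{2(1-\beta)^2}.$$

Averaging over $t=1,\dots,T$ proves the theorem, because $z_0=\theta_0$ and $\mathcal L(z_T)\ge\mathcal L^\star$. $\square$

### A.3 Arbitrary Learning Rates

Theorem 3 of Bar et al. (2026) is the following statement with $1+5\beta$ in place of $1+\beta$. The condition $\eta_t\le1$ is no restriction, since $\eta_t$ is a Bernoulli parameter.

**Theorem 3.** *In the setting of Theorem 2, allow any $\eta_1,\dots,\eta_T\in(0,1]$, and put $S=\sum_{t=1}^T\eta_t$. Then*

$$\frac1S\sum_{t=1}^T\eta_t\,\mathbb E\|\nabla\mathcal L(\theta_{t-1})\|_1\le\frac{\mathcal L(\theta_0)-\mathcal L^\star}{(1-\beta)S}+\frac{(1+\beta)\|\boldsymbol L\|_1}{2(1-\beta)^2}.$$

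*Proof.* Define $w_{T+1}=0$ and $w_t=\eta_t+\beta w_{t+1}$. Then $w_t\ge\eta_t$, and summing the recursion gives $\sum_{t=1}^Tw_t\le S/(1-\beta)$. In place of $\mathcal L(z_t)$, we use the extrapolated loss value

$$\Phi_t=\mathcal L(\theta_t)-\beta w_{t+1}\big[\mathcal L(\theta_t+m_t)-\mathcal L(\theta_t)\big],$$

which satisfies $\Phi_0=\mathcal L(\theta_0)$ and $\Phi_T=\mathcal L(\theta_T)\ge\mathcal L^\star$.

Fix $t$, and write $x=\theta_{t-1}$, $e=e_t^{(\theta)}$ and $a=g_t\cdot m_t-\frac12\|\boldsymbol L\|_1$. Let $\mathbb E_e$ average over $e$ alone. We have $\theta_t=x-e\odot m_t$ and $\theta_t+m_t=x+(1-e)\odot m_t$. The entries of $e$ are $0$ or $1$ with mean $\eta_t$, so (2) at $x$ gives

$$\mathbb E_e\,\mathcal L(\theta_t)\le\mathcal L(x)-\eta_ta,\qquad\mathbb E_e\,\mathcal L(\theta_t+m_t)\ge\mathcal L(x)+(1-\eta_t)a.$$

The bracket in $\Phi_t$ thus has $\mathbb E_e$-mean at least $a$, and

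$$\mathbb E_e\,\Phi_t\le\mathcal L(x)-(\eta_t+\beta w_{t+1})a=\mathcal L(x)-w_t\big(g_t\cdot m_t-\tfrac12\|\boldsymbol L\|_1\big).$$

Applying (2) at $x$ with $v=m_{t-1}$ gives

$$\Phi_{t-1}\ge\mathcal L(x)-\beta w_t\big(g_t\cdot m_{t-1}+\tfrac12\|\boldsymbol L\|_1\big).$$

Subtracting, taking expectations and using (1),

$$\mathbb E[\Phi_{t-1}-\Phi_t]\ge(1-\beta)\,w_t\,\mathbb E\|g_t\|_1-\tfrac12(1+\beta)\|\boldsymbol L\|_1w_t.$$

Summing over $t$ and using the two bounds on the weights,

$$\mathcal L(\theta_0)-\mathcal L^\star\ge(1-\beta)\sum_{t=1}^T\eta_t\,\mathbb E\|g_t\|_1-\frac{(1+\beta)\|\boldsymbol L\|_1S}{2(1-\beta)}.$$

Dividing by $(1-\beta)S$ and rearranging completes the proof. $\square$
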